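\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}

\title{Rooted Min-Max Cycle Cover with Every Depot in Use:
No Polynomial-Time Ratio Below 2 Unless FPT $=$ W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of robots must inspect a set of sites in a metric space. Each robot returns to the depot it left, every depot houses at least one robot, and the longest tour is to be minimized. Lin and La proposed a $(5+\epsilon)$-approximation algorithm for this rooted min-max cycle cover problem, with running time exponential in the number $m$ of depots. We prove two limits on improving their result.

First, unless FPT $=$ W[1], no polynomial-time algorithm has approximation ratio below $2$ when $m$ is part of the input, even with exactly one robot per depot. The proof extends a recent use of private information retrieval by Azar, Panigrahi and Vardi. Second, for every fixed $m\ge2$, it is NP-hard to achieve a ratio below $3/2$. The second bound applies however fast the running time grows with $m$.
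\end{abstract}

\section{Introduction}

Battery-powered robots can inspect parts of a bridge that people cannot easily reach. The robots are kept at depots, and the longest tour determines how long an inspection takes or how large a battery is needed. Lin and La \cite{LL} modeled this task as a rooted min-max cycle cover problem with $n$ vertices, $m$ depots and $k$ robots. They proposed an algorithm with approximation ratio $5+\epsilon$ and complexity $O(n^2+2^{m-1}n\log(n+k))$.

Two features set their work apart. The model requires every depot to be used, and the algorithm is polynomial for each fixed $m$. We prove a lower bound for each feature.

Our main result (Theorem~\ref{thm:two}) is that, unless FPT $=$ W[1], no algorithm that is polynomial in the whole input has ratio below $2$. The assumption says that cliques of size $\kappa$ in $N$-vertex graphs cannot be detected in time $f(\kappa)N^{O(1)}$ for any computable $f$. It follows from the Exponential Time Hypothesis (ETH) \cite{Cygan}. The proof depends on the requirement that all depots be used, which ties each robot to its own depot when $k=m$. A robot that is called away then leaves its own sites to other robots, which leave theirs in turn. We show that it is hard to tell whether this cascade can be completed, even if tours may be almost twice as long.

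Our second result (Theorem~\ref{thm:fixed}) is elementary. For every fixed $m\ge2$, a ratio below $3/2$ is NP-hard. Thus, unless P $=$ NP, an algorithm with the running time of \cite{LL} cannot have ratio below $3/2$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the problem. Section~\ref{sec:steps} develops the main reduction in four steps. The two theorems appear in Section~\ref{sec:bounds}, and Section~\ref{sec:complexity} bounds the running time of the reduction. Longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

Frederickson et al.\ \cite{FHK} obtained ratio $5/2-1/k$ for a single depot. For several depots that need not all be used, Xu et al.\ \cite{XLL} obtained $6\frac13+\epsilon$, and Yu and Liu \cite{YL16} obtained $6+\epsilon$. The former paper also gives $7+\epsilon$ for depots with capacities.

On the negative side, Xu and Wen \cite{XW} proved that a ratio below $20/17$ is NP-hard for one depot. Xu et al.\ \cite{XXZ} proved the bound $4/3$ for an unrestricted number of depots. These are the lower bounds quoted in \cite{LL}. Yu and Liu \cite{YL19} strengthened several bounds of this kind. To our knowledge, the published constants for cycle covers do not exceed $5/4$ for a fixed number of depots and $3/2$ in general.\footnote{The last two constants are quoted from memory. No proof below depends on them.}

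The intermediate problem in our reduction is a variant of the max-min degree arborescence problem of Bateni et al.\ \cite{BCG}. Cascades of displacements also underlie the known reductions from that problem to fair allocation and, from there, to scheduling \cite{BCG,BLMRS}. Azar, Panigrahi and Vardi \cite{APV} recently ruled out polynomial-time polylogarithmic approximations for it under Almost-ETH. They deduced that the factor $2$ is optimal for makespan on unrelated machines under the same hypothesis.

We take a central idea from \cite{APV}. A path chooses an assignment in stages and replaces each part by a short label, which is an answer in the two-server private information retrieval scheme of Chor et al.\ \cite{CGKS} (see also \cite{WY}). A later false claim about the assignment reduces the number of terminals that can be reached.

In \cite{APV}, a false bit costs a factor of two for each long query, so the loss is subpolynomial in the number of branches. This is too little for our metric gadget, in which a visiting robot can take over a large part of another robot's tour. We need a false claim to reduce $K$ branches to at most $K^{\epsilon}$ terminals. Labels with this property (Lemma~\ref{lem:label}) are the main new ingredient. We use them at geometrically decreasing scales, which gives a reduction directly from Clique, without the PCP theorem.

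\section{Model and Formulation}\label{sec:model}

An instance consists of a complete graph $G=(V,E)$ with a metric weight function $w$, a set $D\subseteq V$ of $m$ depots, and an integer $k\ge m$. The vertices outside $D$ are called \emph{sites}. As in \cite{LL}, a \emph{rooted cycle cover} is a family of cycles such that
\begin{enumerate}
\item[c1.] there are at most $k$ cycles;
\item[c2.] no two cycles share an edge;
\item[c3.] each cycle contains exactly one depot; and
\item[c4.] every site and every depot lies on a cycle.
\end{enumerate}

\medskip\noindent
\fbox{\parbox{0.95\columnwidth}{\textbf{Rooted Min-Max Cycle Cover Problem.} Find a rooted cycle cover whose largest cycle weight is as small as possible.}}
\medskip

The optimal value is denoted by $\lambda^*$. We write $[a]=\{1,\dots,a\}$, and logarithms are to base $2$.

\begin{remark}
A cycle may be a lone depot, or a trip to one site and back. The results do not depend on this convention. Such cycles occur only in Lemma~\ref{lem:gadget}, where they can be avoided by adding two sites at distance zero from each depot.
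\end{remark}

\begin{remark}\label{rem:km}
If $k=m$, then c1, c3 and c4 force exactly one cycle through each depot.
\end{remark}

\begin{remark}\label{rem:metric}
Our metrics have the form $w=\min\{\mathrm{dist}_\Gamma,L\}$, where $\Gamma$ is a graph on $V$ with positive integer edge lengths. A cycle of weight less than $L$ then expands to a closed walk in $\Gamma$ of the same length.
\end{remark}

\section{Preliminaries: Key Steps of the Reduction}\label{sec:steps}

The input to the reduction is a graph with vertex set $W$, where $|W|=N$, and an integer $\kappa\ge2$. The question is whether the graph has a clique of size $\kappa$. Step~1 turns a problem about trees into a cycle cover problem. Steps~2--4 encode the clique question in that problem.

\subsection{Step 1: From Branching Networks to Cycle Covers}

A \emph{branching network} is a simple directed graph whose nodes are arranged in layers, with every arc going from one layer to the next. The nodes of the last layer are \emph{sinks}. Every other layer consists either entirely of \emph{choice nodes} or entirely of \emph{forks}. Each fork has exactly nine out-neighbors. The first layer is a single choice node, the \emph{root}.

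For $j\in\{2,9\}$, a \emph{$j$-tree} is an out-arborescence in the network, starting at the root, in which each choice node has one child and each fork has $j$ children. In particular, different branches never meet, and they end in different sinks.

\begin{lemma}\label{lem:gadget}
From a branching network $H$ one can construct, in polynomial time, an instance with $k=m$ and weights in $\{1,\dots,8\}$ such that
\begin{enumerate}
\item[(i)] if $H$ has a $9$-tree, then $\lambda^*\le4$; and
\item[(ii)] if $H$ has no $2$-tree, then $\lambda^*\ge8$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gadget}.
\end{IEEEproof}

\subsection{Step 2: Construction of Short Labels}

A node of our network can store only $O(\log N)$ bits, apart from a term depending on $\kappa$. It therefore cannot store a whole clique. The next lemma replaces a long string $X$ by a short label $A(X,y)$, where $y$ identifies the branch. Asserting that $X_p=1$ sends the branch to the value $T_p(A(X,y))$. A true assertion keeps all branches apart, while a false one crowds them into a small set.

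\begin{lemma}\label{lem:label}
For every rational $\epsilon\in(0,1)$ there is $q_0(\epsilon)$, and for every $q\ge q_0(\epsilon)$ there is $P_0(\epsilon,q)$, with the following property. For every $P\ge P_0(\epsilon,q)$ there are maps
\begin{align*}
A&:\{0,1\}^P\times\{0,1\}^q\to\{0,1\}^{\lfloor\epsilon P\rfloor},\\
T_p&:\{0,1\}^{\lfloor\epsilon P\rfloor}\to\{0,1\}^q\qquad(p\in[P])
\end{align*}
such that, for all $X$ and $p$, the map $y\mapsto T_p(A(X,y))$
\begin{enumerate}
\item[(i)] is a bijection if $X_p=1$; and
\item[(ii)] takes at most $2^{\epsilon q}$ values if $X_p=0$.
\end{enumerate}
The thresholds and the maps are computable.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:label}.
\end{IEEEproof}

\subsection{Step 3: Construction of Fingerprints}

A false claim about a vertex must be turned into many false assertions about bits. We use a greedy code \cite{Gilbert} and a standard second-moment estimate. Fix an alphabet $\Sigma$ of size $2^{64}$.

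\begin{lemma}\label{lem:finger}
Let $R\ge2$, $h\ge1$ and $\Omega=[9]^h$. Let $\ell$ be a positive multiple of $R^{|\Omega|}$ with $\ell R\ge\log N$. In time $2^{O(\ell R)}$ one can construct arrays $C(x)\in\Sigma^{\ell\times R}$ for $x\in W$, and maps $j_1,\dots,j_\ell:\Omega\to[R]$, with the following property. Define the \emph{fingerprint} of $x$ under the \emph{seed} $\sigma\in\Omega$ by
\[
\phi(x,\sigma)=\big(C(x)_{i,j_i(\sigma)}\big)_{i\in[\ell]}.
\]
For $x\ne x'$, there are at most $32R$ seeds $\sigma$ for which $\phi(x,\sigma)$ and $\phi(x',\sigma)$ agree in more than $\ell/16$ entries.
\end{lemma}
\begin{IEEEproof}
The fraction of arrays that agree with a given array in more than $\ell R/32$ cells is at most
\[
2^{\ell R}|\Sigma|^{-\ell R/32}=2^{-\ell R}\le1/N.
\]
A greedy search therefore finds $N$ arrays, any two of which agree in at most $\ell R/32$ cells. Let $j_1,\dots,j_\ell$ list all maps $\Omega\to[R]$ equally often.

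Give $[\ell]\times[R]$ the uniform probability measure, and set
\[
\chi_\sigma(i,j)=R\cdot\mathbf 1[j=j_i(\sigma)]-1.
\]
Then $\|\chi_\sigma\|^2=R-1$. For $\sigma\ne\sigma'$, the equality $j_i(\sigma)=j_i(\sigma')$ holds for a $1/R$ fraction of the indices $i$, so $\langle\chi_\sigma,\chi_{\sigma'}\rangle=0$.

Let $g$ be the indicator of the cells where $C(x)$ and $C(x')$ agree, so that $\|g\|^2\le1/32$. Every seed counted in the lemma has $\langle g,\chi_\sigma\rangle>1/16-1/32=1/32$. By Bessel's inequality, there are at most $32R$ such seeds.
\end{IEEEproof}

The bound $32R$ does not depend on $h$. This matters because a $2$-tree may keep only $2^h$ of the $9^h$ seeds.

\subsection{Step 4: Generation of the Network}

Let $J=\kappa(\kappa-1)$. Number the ordered pairs $c=(s,s')$ of distinct elements of $[\kappa]$ lexicographically by $1,\dots,J$. Choose the parameters in the following order.
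\begin{enumerate}
\item Set $\epsilon=1/(J|\Sigma|)$. Note that $\epsilon\le1/16$.
\item Choose $q_J,q_{J-1},\dots,q_1\ge q_0(\epsilon)$, all multiples of $4$, so that
\begin{equation}\label{eq:scale}
q_c\ge16\Big(66J+\sum_{c'>c}q_{c'}\Big).
\end{equation}
\item Choose $R\ge\sum_cq_c$ so that $P:=R|\Sigma|$ is at least $P_0(\epsilon,q_c)$ for every $c$.
\item Choose $h$ with $2^h>64RJ$.
\item Let $\ell$ be the least value allowed in Lemma~\ref{lem:finger}. Note that $\ell\ge h$.
\end{enumerate}
All parameters except $\ell$ depend only on $\kappa$. Let $A^c$ and $T^c_p$ be the maps of Lemma~\ref{lem:label} for $\epsilon$, $q_c$ and $P$.

Identify $[P]$ with $[R]\times\Sigma$. For $x\in W$ and $i\in[\ell]$, let $X^i(x)\in\{0,1\}^P$ have ones exactly at the positions $(j,C(x)_{i,j})$, $j\in[R]$. Also identify $[9]$ with a subset of $\{0,1\}^4$, so that the outcome of a fork supplies four bits.

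The network is the state graph of Algorithm~\ref{alg:net}. A value stays in memory until it is explicitly erased.

\begin{algorithm}[h]
\caption{The Process that Defines the Network}\label{alg:net}
\begin{algorithmic}[1]
\For{$s=1,\dots,\kappa$}
\State \textbf{Choose} $x_s\in W$
\For{each pair $c=(s,s')$, in order}
\State \textbf{Fork} $q_c\ell/4$ times to get $y^c_1,\dots,y^c_\ell\in\{0,1\}^{q_c}$\label{ln:y}
\State Store the labels $L^c_i=A^c(X^i(x_s),y^c_i)$, $i\in[\ell]$
\EndFor
\State Erase $x_s$
\EndFor
\For{each $s<s'$, with $c=(s,s')$ and $\bar c=(s',s)$}
\State \textbf{Choose} adjacent vertices $u^c,u^{\bar c}\in W$
\State \textbf{Fork} $h$ times to get one seed $\sigma^c=\sigma^{\bar c}$\label{ln:seed}
\State Store $\phi^c=\phi(u^c,\sigma^c)$ and $\phi^{\bar c}=\phi(u^{\bar c},\sigma^c)$
\State Erase $u^c$ and $u^{\bar c}$
\EndFor
\State In one step, store the \emph{outputs} $T^c_{p(c,i)}(L^c_i)$ for all $c$ and $i$, where $p(c,i)=(j_i(\sigma^c),\phi^c_i)$, and erase all $L^c_i$ and $y^c_i$
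\end{algorithmic}
\end{algorithm}

A node of the network $H$ is a step number together with a reachable memory content, and the arcs are the possible transitions. Each individual fork is one step. A deterministic step gives choice nodes with one out-neighbor. Thus $H$ is a branching network, and a sink consists of the seeds, the fingerprints and the outputs.

For $c=(s,s')$, we regard $u^c$ as a claim about the erased vertex $x_s$. By construction,
\begin{equation}\label{eq:hit}
X^i(x_s)_{p(c,i)}=1\iff\phi^c_i=\phi(x_s,\sigma^c)_i.
\end{equation}

\begin{lemma}\label{lem:yes}
If the graph has a clique of size $\kappa$, then $H$ has a $9$-tree.
\end{lemma}
\begin{IEEEproof}
Let $x_1,\dots,x_\kappa$ be the clique. Consider all runs that choose these vertices and claim $u^{(s,s')}=x_s$, with arbitrary fork outcomes. We show that two runs never meet after they separate.

Before the last step, all fork outcomes are in memory. In the last step, runs with different seeds reach different sinks. Runs with the same seeds use the same positions $p(c,i)$, and both sides of \eqref{eq:hit} hold for all $c$ and $i$. By Lemma~\ref{lem:label}(i), different values of $y^c_i$ then give different outputs. Hence the runs form a $9$-tree.
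\end{IEEEproof}

\begin{lemma}\label{lem:no}
If $H$ has a $2$-tree, then the graph has a clique of size $\kappa$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:no}.
\end{IEEEproof}

\section{The Lower Bounds}\label{sec:bounds}

The four steps combine to give the main result.

\begin{theorem}\label{thm:two}
Unless FPT $=$ W[1], no polynomial-time algorithm distinguishes instances with $\lambda^*\le4$ from instances with $\lambda^*\ge8$, where $m$ is part of the input. This holds even if $k=m$ and all weights lie in $\{1,\dots,8\}$. In particular, under this assumption no polynomial-time algorithm has approximation ratio below $2$.
\end{theorem}
\begin{IEEEproof}
Construct $H$ as in Step~4 and apply Lemma~\ref{lem:gadget}. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, we have $\lambda^*\le4$ if there is a clique of size $\kappa$, and $\lambda^*\ge8$ otherwise. Section~\ref{sec:complexity} shows that the construction takes time $f(\kappa)N^{O(1)}$, with $f$ computable and an absolute exponent. A polynomial-time algorithm for the two cases would thus place Clique in FPT. Since Clique is W[1]-complete \cite{Cygan}, this gives FPT $=$ W[1].
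\end{IEEEproof}

The proof of Lemma~\ref{lem:gadget}(ii) uses only that each depot has at most one robot. Hence Theorem~\ref{thm:two} also holds for the capacitated problem of \cite{XLL} with unit capacities.

Theorem~\ref{thm:two} does not restrict algorithms that take time exponential in $m$. The next result does.

\begin{theorem}\label{thm:fixed}
For every fixed $m\ge2$, with $k$ part of the input, it is NP-hard to distinguish $\lambda^*\le4$ from $\lambda^*\ge6$. This holds whether or not all depots must be used. Hence, unless P $=$ NP, no algorithm that is polynomial for each fixed $m$ has approximation ratio below $3/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

\section{Complexity of the Reduction}\label{sec:complexity}

Put $\Lambda=\ell R$. By the minimality of $\ell$,
\[
\log N\le\Lambda\le\log N+R^{9^h+1},
\]
and the last term depends only on $\kappa$. The memory of Algorithm~\ref{alg:net} holds the following items.
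\begin{itemize}
\item \textbf{Vertices:} at most two at a time, using at most $2\Lambda$ bits.
\item \textbf{Strings $y^c_i$ and outputs:} $\ell\sum_cq_c\le\Lambda$ bits for each of the two kinds.
\item \textbf{Labels:} at most $J\ell\epsilon P=\Lambda$ bits.
\item \textbf{Seeds and fingerprints:} at most $2Jh+64J\ell\le66J\ell\le\Lambda$ bits.
\end{itemize}
There are $O(\Lambda)$ steps, so $H$ has $O(\Lambda2^{6\Lambda})$ nodes. The maps $A^c$ and $T^c_p$ are finite tables computed from $\kappa$ alone. Step~3 takes time $2^{O(\Lambda)}$, where the hidden constant is absolute because $\Sigma$ is fixed. Step~1 is polynomial in the size of $H$. The total time is therefore $f(\kappa)N^{O(1)}$ for a computable $f$.

\section{Conclusion}

For the rooted min-max cycle cover problem of Lin and La, we ruled out polynomial-time ratios below $2$ unless FPT $=$ W[1]. For any fixed number $m\ge2$ of depots, we ruled out ratios below $3/2$ unless P $=$ NP. Neither bound is shown to be tight. We do not know whether the bound $2$ follows from P $\ne$ NP alone, or whether it holds when robots may be distributed freely among the depots.

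\appendices

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

\emph{Construction.} Replace each fork of $H$ by an \emph{upper fork} with arcs to three new \emph{lower forks}. Divide the nine original out-neighbors among the lower forks, three to each. The resulting graph $H'$ is again simple and layered, so its underlying undirected graph is bipartite.

The graph $\Gamma$ has one \emph{gadget} for each node $v$ of $H'$.
\begin{itemize}
\item The root has one site and no depot.
\item Any other choice node has a depot $d_v$ and one site, joined by an edge of length $2$.
\item A fork has a depot $d_v$ and three sites, forming a $4$-cycle with edges of length $1$.
\item A sink has only a depot $d_v$.
\end{itemize}
Assign to each arc $(v,u)$ a site of $v$, called its \emph{port}. All arcs out of a choice node use its only site, and the three arcs out of a fork use different sites. Join the port of $(v,u)$ to $d_u$ by an edge of length $2$, called a \emph{link}.

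Let $w=\min\{\mathrm{dist}_\Gamma,8\}$ and $k=m$. By Remark~\ref{rem:km}, each node $u$ other than the root has one robot, based at $d_u$.

\emph{Proof of (i).} Regard the $9$-tree as a subgraph of $H'$. The robot of each non-root node of the tree goes to the port of its incoming tree arc and returns. This covers all sites of nodes in the tree. Every other robot tours its own gadget. The cycles are vertex-disjoint, cover $V$, and have weight at most $4$.

\emph{Proof of (ii).} Suppose that a cover has all cycle weights below $8$. We construct a $2$-tree. By Remark~\ref{rem:metric}, the robot of $u$ follows a closed walk from $d_u$ of length at most $7$. This walk crosses links at most three times. Since $H'$ is simple and bipartite, it either crosses no link or crosses one link twice. In the latter event there are two cases.

\textbf{Case 1:} The link belongs to an arc $(u,u')$. Reaching a site of $u'$ takes length at least $1+2+1$, and so does returning. Hence the robot visits no site of $u'$.

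\textbf{Case 2:} The link belongs to an arc $(v,u)$. We then say that $u$ \emph{helps} $v$. The rest of the walk consists of closed walks inside the gadgets of $u$ and $v$, of total length at most $3$. A nontrivial closed walk of this length inside a gadget is a unit edge traversed twice. Therefore:
\begin{itemize}
\item[($*$)] Apart from the port, a helper visits at most one site, and that site belongs to a fork.
\end{itemize}

It follows that the sites of $v$ are visited only by the robot of $v$ and by helpers of $v$. Each node helps at most one node. So the arcs $(v,u)$ with $u$ helping $v$, followed from the root, form an arborescence $\mathcal T$. Every non-root node of $\mathcal T$ is a helper and satisfies ($*$).

Let $v$ be a choice node of $\mathcal T$. Either $v$ is the root and has no robot, or its robot misses its site by ($*$). In both cases $v$ has a child.

Let $v$ be a fork of $\mathcal T$. Its own robot visits at most one of its three sites, and each child visits at most two. Hence $v$ has a child. If $u$ is its only child, then $u$ visits two sites of $v$ and, by ($*$), none of its own. If this $u$ is a fork, it must have at least two children.

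Consequently, an upper fork of $\mathcal T$ has either two or more children, each with a child, or one child with two or more children. Either way it has at least two grandchildren. Suppressing the lower forks and pruning surplus subtrees gives a $2$-tree of $H$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}

Put $a=\lceil q^{2/3}\rceil$, $b=3a$ and $r=q-b+1$. Choose $q_0(\epsilon)$ so that, for all $q\ge q_0(\epsilon)$,
\begin{equation}\label{eq:ab}
b\le\epsilon q\qquad\text{and}\qquad3q/a^2\le\epsilon/4.
\end{equation}
Vectors, matrices and polynomials below are over $\F$, and $e_1,\dots,e_q$ is the standard basis of $\F^q$.

\emph{One table.} We first recall the retrieval scheme of \cite{CGKS}, in the derivative form used in \cite{APV}. For a table $Z\in\F^{[a]^3}$, define a polynomial on $\F^q$ by
\[
f_Z(z)=\sum_{(\alpha,\beta,\gamma)\in[a]^3}Z_{\alpha\beta\gamma}\,z_\alpha z_{a+\beta}z_{2a+\gamma}.
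\]
It involves only the first $b$ coordinates. Let $\nabla f_Z(z)\in\F^b$ be the vector of its partial derivatives in those coordinates. For $\tau=(\alpha,\beta,\gamma)$, set
\begin{align*}
v_\tau&=e_\alpha+e_{a+\beta}+e_{2a+\gamma},\\
g_{Z,\tau}&=(\partial_\alpha+\partial_{a+\beta}+\partial_{2a+\gamma})f_Z.
\end{align*}
The bit $g_{Z,\tau}(z)$ can be computed from $\nabla f_Z(z)$, and
\begin{equation}\label{eq:pir}
g_{Z,\tau}(z+v_\tau)=g_{Z,\tau}(z)+Z_\tau.
\end{equation}
To check this, call the three selected coordinates $t_1,t_2,t_3$ and fix the others. Then $f_Z$ is multilinear in $t_1,t_2,t_3$. Terms of degree at most one contribute constants to $g_{Z,\tau}$. A term $t_it_j$ contributes $t_i+t_j$, which is unchanged when all three coordinates are flipped. The cubic term contributes $Z_\tau(t_1t_2+t_1t_3+t_2t_3)$. The expression in parentheses is the majority function, which flips.

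\emph{Sharing the tables.} We store each data bit in $r$ tables. The queries to these tables will be arranged so that, in suitable bases, they have $b-1$ of their $b$ relevant coordinates in common.

Let $\mathcal G$ be the group of invertible $q\times q$ matrices. Define $S\in\mathcal G$, of order $r$, by
\[
Sz=(z_1,\dots,z_{b-1},z_{b+1},\dots,z_q,z_b).
\]
Let $\mathcal R$ contain one representative of each coset $\{S^jM:0\le j<r\}$, so that $|\mathcal R|=|\mathcal G|/r$. For each $\tau$, choose a block-diagonal matrix $B_\tau\in\mathcal G$, with blocks of sizes $b$ and $q-b$, such that $B_\tau e_b=v_\tau$. This is possible because $v_\tau$ is nonzero and is supported on the first $b$ coordinates.

Suppose first that $X$ has exactly $P_1=a^3|\mathcal G|/r$ bits, indexed by $[a]^3\times\mathcal R$. For fixed $\tau$, every $M\in\mathcal G$ has a unique expression $M=B_\tau S^jM_0$ with $0\le j<r$ and $M_0\in\mathcal R$. Setting $Z^M_\tau=X_{(\tau,M_0)}$ thus defines one table $Z^M$ for each $M\in\mathcal G$. The label is
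\[
A(X,y)=\Big(y,\ \big(\nabla f_{Z^M}(My)\big)_{M\in\mathcal G}\Big).
\]

\emph{The maps $T_p$.} Let $p=(\tau,M_0)$. Write $z=M_0y$, $\bar z=(z_1,\dots,z_{b-1})$ and $M^{(j)}=B_\tau S^jM_0$. Define $T_p(A(X,y))$ to consist of $\bar z$ and the $r$ bits
\[
\theta_j=g_{Z^{M^{(j)}},\tau}\big(M^{(j)}y\big),\qquad0\le j<r.
\]
These are $q$ bits in all, and they are computed from $p$ and the label alone.

The first $b$ coordinates of $S^jz$ are $(\bar z,z_{b+j})$. Since $B_\tau$ is block-diagonal, they determine the first $b$ coordinates of $M^{(j)}y=B_\tau S^jz$. For fixed $X$ they therefore determine $\theta_j$. Flipping $z_{b+j}$ adds $v_\tau$ to $M^{(j)}y$. By \eqref{eq:pir},
\[
\theta_j=\psi_j(\bar z)+X_p\,z_{b+j}
\]
for a function $\psi_j$ that depends only on $X$, $p$ and $j$.

If $X_p=1$, the value of $T_p$ determines $z$, and hence $y$. This proves (i). If $X_p=0$, the value is a function of $\bar z$, so there are at most $2^{b-1}\le2^{\epsilon q}$ values. This proves (ii).

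\emph{Length.} By \eqref{eq:ab}, the derivatives occupy
\[
b|\mathcal G|=(3r/a^2)P_1\le\epsilon P_1/4
\]
bits. Set $P_0(\epsilon,q)=\max\{P_1,\lceil2q/\epsilon\rceil\}$. For $P\ge P_0(\epsilon,q)$, pad $X$ with zeros and split it into at most $2P/P_1$ blocks of length $P_1$. Use the same $y$ for all blocks, store it once, and let $T_p$ use the block containing $p$. The label has at most $q+\epsilon P/2\le\epsilon P$ bits, and we pad it to length $\lfloor\epsilon P\rfloor$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:no}}\label{app:no}

Follow a random path down the $2$-tree, taking each child of a fork with probability $1/2$. This path is a run of Algorithm~\ref{alg:net}. Conditioning on a node of the tree fixes the entire run up to that node, including erased values. The leaves below the node are distinct sinks. They are equally likely, because all paths meet forks in the same layers.

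Call $c=(s,s')$ \emph{exposed} if $\phi^c$ and $\phi(x_s,\sigma^c)$ agree in at most $\ell/16$ entries. We bound the probabilities of two events for each $c$.

\textbf{Event 1: $u^c\ne x_s$, but $c$ is not exposed.} Condition on the node where the forks for $\sigma^c$ begin (line~\ref{ln:seed}). This fixes $x_s$ and $u^c$, and $\sigma^c$ is uniform on a set of $2^h$ seeds. By Lemma~\ref{lem:finger}, the event has probability at most $32R/2^h<1/(2J)$.

\textbf{Event 2: $c$ is exposed.} Condition on the node where the forks for $y^c_1,\dots,y^c_\ell$ begin (line~\ref{ln:y}). This fixes $x_s$ and the labels of all pairs $c'<c$. There are at least $2^{q_c\ell/4}$ leaves below this node. We bound the number at which $c$ is exposed by counting the possible contents of the sink.
\begin{enumerate}
\item The $J/2$ seeds and the $J$ fingerprints have at most $2^{2Jh+64J\ell}\le2^{66J\ell}$ joint values. Fix a value for which $c$ is exposed. This fixes every position $p(c',i)$.
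\item The outputs of the pairs $c'<c$ are now determined, since their labels are fixed.
\item By \eqref{eq:hit}, we have $X^i(x_s)_{p(c,i)}=1$ for at most $\ell/16$ indices $i$. Each of these gives at most $2^{q_c}$ possible outputs. By Lemma~\ref{lem:label}(ii), each other index gives at most $2^{q_c/16}$. The outputs of $c$ thus have at most $2^{q_c\ell/8}$ joint values.
\item The outputs of the pairs $c'>c$ occupy $\ell\sum_{c'>c}q_{c'}$ bits.
\end{enumerate}
By \eqref{eq:scale}, items 1 and 4 together contribute a factor of at most $2^{q_c\ell/16}$. Hence $c$ is exposed at no more than $2^{3q_c\ell/16}$ of the leaves. The event has probability at most
\[
2^{-q_c\ell/16}\le2^{-66J}<1/(2J).
\]

By the union bound, some path avoids all $2J$ events. On this path, $u^{(s,s')}=x_s$ for all $s\ne s'$. The process chooses $u^{(s,s')}$ and $u^{(s',s)}$ to be adjacent. Therefore $x_1,\dots,x_\kappa$ are pairwise adjacent and form a clique. \hfill$\blacksquare$

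\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We reduce from positive one-in-three satisfiability, which is NP-complete \cite{GJ}. The input is a set of $\mu\ge1$ clauses, each consisting of three distinct unnegated variables. The question is whether some assignment makes exactly one variable true in each clause. The rings used below are the variable gadgets of the classical reduction to three-dimensional matching \cite{GJ}.

\emph{Construction.} The graph $\Gamma$ has unit edges, depots $d_1$ and $d_2$, and two kinds of sites, \emph{outer} and \emph{inner}.
\begin{itemize}
\item For each occurrence of a variable $x$ in a clause $K$, create two outer sites $z_{x,K}$ and $\bar z_{x,K}$.
\item For each clause $K$, create six inner sites adjacent to $d_1$. Two of them, the \emph{main} sites, are adjacent to the three sites $z_{x,K}$. The other four, the \emph{spare} sites, are adjacent to the three sites $\bar z_{x,K}$.
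\item For each variable $x$, occurring in $K_1,\dots,K_t$, arrange
\[
z_{x,K_1},\ \bar z_{x,K_1},\ \dots,\ z_{x,K_t},\ \bar z_{x,K_t}
\]
in a ring. In each of the $2t$ gaps, put an inner site adjacent to $d_2$ and to the two outer sites beside it.
\end{itemize}
For each of the other $m-2$ depots, add a separate $4$-cycle consisting of the depot, an inner site, an outer site and another inner site. Let $k=6\mu+m-2$ and $w=\min\{\mathrm{dist}_\Gamma,6\}$. There are exactly $k$ outer sites and $2k$ inner sites.

\emph{An assignment gives $\lambda^*\le4$.} If $x$ is true, serve each $z_{x,K}$ from $d_1$ and each $\bar z_{x,K}$ from $d_2$. If $x$ is false, do the opposite. Each outer site gets its own $4$-cycle.

A cycle from $d_2$ uses the two inner sites beside its outer site, so these cycles cover every inner site of the rings once. In each clause, the true variable uses the two main sites, and the two false variables use two spare sites each. The remaining depots tour their own $4$-cycles. Conditions c1--c4 hold.

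\emph{A cover with weights below $6$ gives an assignment.} The graph $\Gamma$ is bipartite, with the inner sites forming one side. By Remark~\ref{rem:metric}, each cycle expands to a closed walk of length at most $4$ from its depot. Such a walk contains at most one outer site and at most two inner sites. By counting, there are exactly $k$ cycles, each has the form depot--inner--outer--inner--depot in $\Gamma$, and every site lies on exactly one of them.

The inner sites of a ring can be served only from $d_2$, and a cycle from $d_2$ uses both inner sites beside its outer site. So exactly one of any two consecutive outer sites of a ring is served from $d_2$, and the other is served from $d_1$. For each $x$, therefore, either all or none of the sites $z_{x,K}$ are served from $d_1$. Declare $x$ true in the first case.

A cycle from $d_1$ through $z_{x,K}$ uses both main sites of $K$, and no other kind of cycle uses either. Hence every clause has exactly one true variable. This direction did not use the requirement that the depots be covered. \hfill$\blacksquare$

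\begin{thebibliography}{99}
\bibitem{LL} M.~Lin and R.~J. La, ``Miniature robot path planning for bridge inspection: Min-max cycle cover-based approach,'' arXiv:2003.12134, 2020.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{FHK} G.~N. Frederickson, M.~S. Hecht, and C.~E. Kim, ``Approximation algorithms for some routing problems,'' \emph{SIAM J. Comput.}, vol.~7, pp.~178--193, 1978.

\bibitem{XLL} W.~Xu, W.~Liang, and X.~Lin, ``Approximation algorithms for min-max cycle cover problems,'' \emph{IEEE Trans. Comput.}, vol.~64, pp.~600--613, 2015.

\bibitem{YL16} W.~Yu and Z.~Liu, ``Improved approximation algorithms for some min-max and minimum cycle cover problems,'' \emph{Theoret. Comput. Sci.}, vol.~654, pp.~45--58, 2016.

\bibitem{XW} Z.~Xu and Q.~Wen, ``Approximation hardness of min--max tree covers,'' \emph{Oper. Res. Lett.}, vol.~38, pp.~169--173, 2010.

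\bibitem{XXZ} Z.~Xu, D.~Xu, and W.~Zhu, ``Approximation results for a min--max location-routing problem,'' \emph{Discrete Appl. Math.}, vol.~160, pp.~306--320, 2012.

\bibitem{YL19} W.~Yu and Z.~Liu, ``Better approximability results for min--max tree/cycle/path cover problems,'' \emph{J. Comb. Optim.}, 2019, doi:10.1007/s10878-018-0268-8.

\bibitem{BCG} M.~Bateni, M.~Charikar, and V.~Guruswami, ``MaxMin allocation via degree lower-bounded arborescences,'' in \emph{Proc. STOC}, 2009.

\bibitem{BLMRS} \'E.~Bamas, A.~Lindermayr, N.~Megow, L.~Rohwedder, and J.~Schl\"oter, ``Santa Claus meets makespan and matroids: Algorithms and reductions,'' in \emph{Proc. SODA}, 2024.

\bibitem{APV} Y.~Azar, D.~Panigrahi, and O.~Vardi, ``Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan,'' arXiv:2612.30711, 2026.

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, pp.~965--981, 1998.

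\bibitem{WY} D.~Woodruff and S.~Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol.~37, pp.~1046--1056, 2007.

\bibitem{Gilbert} E.~N. Gilbert, ``A comparison of signalling alphabets,'' \emph{Bell Syst. Tech. J.}, vol.~31, pp.~504--522, 1952.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
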